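# Regularized multi-stage submodular maximization under streaming

Claude

*Autonomous unpublished manuscript*

**Abstract** In regularized two-stage submodular maximization, one summary is extracted from a stream, and each user then selects a few of its elements at a modular cost. We ask how much is lost when the summary is itself summarized, for $d$ stages in all. Every node of a rooted tree selects a subset of its parent's set, subject to a cardinality budget, and has a monotone submodular utility and a modular regularizer. We show that the best one-pass guarantee of the form $\rho\cdot f(\mathbf O)-c(\mathbf O)$ has $\rho=(1+o(1))/\ln d$. If the depth is unrestricted and the first summary has size $\ell$, the best coefficient is $(1+o(1))/\ln\ln\ell$. Our algorithm runs in polynomial time and stores $O(\ell\log\ell)$ elements. Its guarantee depends neither on the width of the tree nor on stages that have a regularizer but no budget. The matching lower bound holds for modular utilities, unlimited computation and, for each fixed large $d$, any memory sublinear in the length of the stream.

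**Keywords** submodular maximization, streaming model, multi-stage, regularization, primal-dual method, lower bounds

## 1 Introduction

A summary of a large dataset often serves many users, each of whom needs only part of it. Two-stage submodular maximization [1] models this situation. Yang, Xu, Guo and Zhang [2] added a modular regularizer $c$ and studied

$$\max_{S\subseteq\mathcal V,\,|S|\le \ell}\ \frac1m\sum_{i=1}^m\ \max_{T\subseteq S,\,|T|\le k}\,[f_i(T)-c(T)], \tag{1}$$

where the $f_i$ are monotone submodular and the elements of $\mathcal V$ arrive in a stream.

Consider a news agency that keeps a selection of its incoming photographs. Each national desk takes part of this selection, each newspaper takes part of its desk's selection, and each reader sees a few of the newspaper's photographs. This is (1) with maximization and averaging alternating several times. Each stage can restrain its choice by the two devices present in (1), a budget and a regularizer. What does an additional stage cost a streaming algorithm?

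Two special cases suggest that the total loss might be bounded. If there are no costs and each element is useful to only one reader, the budgets form a laminar matroid, and one pass achieves ratio $0.3178$ at every depth [3]. If elements are shared but there are only two stages, one pass achieves a constant ratio for any number of readers [4]. We show that depth and sharing together force an unbounded loss, and we determine it up to lower-order terms.

### 1.1 Our contributions

Let $\mathcal T$ be a rooted tree. Each node $v$ has a budget $\ell_v$, a monotone submodular utility $f_v$ and a modular regularizer $c_v$. We choose sets $\mathbf S=(S_v)$ with $|S_v|\le\ell_v$, each contained in the set of the parent node, to maximize

$$f(\mathbf S)-c(\mathbf S)=\sum_{v\in\mathcal T}f_v(S_v)-\sum_{v\in\mathcal T}c_v(S_v). \tag{2}$$

Problem (1) is the case of a star. The root has a finite budget $\ell$, and other budgets may be infinite. Let $d$ be the largest number of finite budgets on a path from the root to a leaf, and put $\Delta=\min\{d,\,1+\lceil\ln\ell\rceil\}$.

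- **Algorithm (Theorem 1).** One pass suffices to find $\mathbf S$ such that, for every feasible $\mathbf O$,
$$\mathbb E[f(\mathbf S)-c(\mathbf S)]\ \ge\ \frac{(1-o(1))f(\mathbf O)-c(\mathbf O)}{\ln\Delta}\qquad(\Delta\to\infty).$$
- **Lower bound (Theorem 2).** For every large $d$, no one-pass algorithm with memory sublinear in the stream length has ratio better than $1/(\ln d-4\ln\ln d-9)$. This holds even when $c=0$, the utilities are modular and sit at the leaves, and each budget depends only on the level of its node.

Thus the optimal coefficient $\rho$ in a guarantee $\rho f(\mathbf O)-c(\mathbf O)$ satisfies

$$\ln d-O(\ln\ln d)\ \le\ 1/\rho\ \le\ \ln d+O(\sqrt{\ln d}).$$

Only the budgets contribute to this loss, since stages that have only a regularizer do not enter $d$.

We know of no earlier streaming guarantee for three or more stages, and of no hardness beyond the bound $1/2$ inherited from a single stage [5]. Our results concern growing depth. The absolute constants are not optimized, and we claim no improvement for $d=2$.

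### 1.2 Related work

For one monotone submodular function under a cardinality constraint, Badanidiyuru et al. [6] obtained ratio $1/2-\varepsilon$ in one pass, and Feldman et al. [5] proved this optimal. For a matroid, Feldman et al. [3] obtained $0.3178$, which Hajiaghayi et al. [7] recently showed to be optimal. We use three ideas from this literature: guessing a scale from the best singleton [6], freezing marginal gains as weights [8], and storing the elements that raise dual variables in order to extract a solution afterwards [9, 10].

Guarantees of the form $\rho f-c$ were developed offline in [11, 12]. In streams, Kazemi et al. [13] and Nikolakaki et al. [14] obtained $\rho\approx0.382$ by inflating the cost in the acceptance rule. We inflate it in the same way.

For two stages, Balkanski et al. [1] gave an algorithm that rounds a scaled fractional solution, and our rounding is of the same type. Stan et al. [15] gave a greedy algorithm with ratio $(1-\mathrm e^{-2})/2$. In one pass, Mitrovic et al. [4] obtained $1/(6+\varepsilon)$, and Yang et al. [2] reported $\rho=0.2996$ for (1). Nikolaou et al. [16] studied a model in which the functions arrive online.

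The techniques closest to ours come from online packing and covering, where multiplicatively growing prices give logarithmic ratios [17–19]. Meyerson's parking permit problem [20] is a covering problem on the paths of a tree, and its randomized ratio is logarithmic in the depth. Tröbst and Udwani [21] determined the ratio $(1+o(1))/\ln k$ for online fractional matching in hypergraphs of rank $k$. Such bounds depend on how many resources one arrival touches. In our problem an element can occupy the whole tree, so that number is unbounded already for $d=2$. Our new algorithmic step is to let the price of a node grow with the value that the element delivers *below that node*. This replaces the size of the tree by its depth.

Our lower bound uses the chained index method [5, 22]; see [23] for an application to matroid intersection. It also uses a shrinking set of congested resources, as online lower bounds do [18, 21]. The new step is to make the levels of one tree, with cardinality budgets only, behave as independent resources.

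**Organization.** Section 2 fixes notation. Section 3 describes the algorithm and Section 4 analyzes it. Section 5 proves the lower bound, and Section 6 concludes.

## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$ and $f_v(e\mid A)=f_v(A\cup\{e\})-f_v(A)$. Each $f_v:2^{\mathcal V}\to\mathbb R_+$ has $f_v(\emptyset)=0$ and satisfies $f_v(e\mid A)\ge f_v(e\mid B)\ge0$ for $A\subseteq B$. Each regularizer has the form $c_v(A)=\sum_{e\in A}c_v(e)$ with $c_v(e)\ge0$. Budgets are positive integers or $\infty$. Averaging weights such as $1/m$ in (1) are absorbed into $f_v$ and $c_v$.

Let $r$ be the root and $\mathrm{pa}(v)$ the parent of $v$. We write $u\preceq v$ if $u$ lies on the path from $r$ to $v$, endpoints included. A *rooted subtree* is a possibly empty set of nodes closed under taking parents.

A *hierarchy* is a family $\mathbf S=(S_v)$ with $S_v\subseteq S_{\mathrm{pa}(v)}$ for all $v\ne r$. Equivalently, the nodes holding any given element form a rooted subtree. A hierarchy is *feasible* if $|S_v|\le\ell_v$ for all $v$. The value of a summary $S$ is

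$$G(S)=\max\{f(\mathbf S)-c(\mathbf S):\ \mathbf S\text{ feasible},\ S_r\subseteq S\}.$$

The tree and the budgets are known in advance. The elements $e_1,\dots,e_n$ arrive once, in an arbitrary fixed order. An algorithm can evaluate $f_v$ and $c_v$ on sets formed from stored elements and the current element. It may output only elements that have arrived.

## 3 Price-based streaming algorithm

The algorithm keeps a price at each node. An arriving element is placed on the rooted subtree where its gain, net of costs and prices, is largest. The prices on that subtree then rise. The resulting hierarchy may exceed the budgets, and a feasible one is extracted after the pass.

**Parameters.** Set

$$\varepsilon=\frac1{\max\{1000,\lceil\sqrt{\ln\Delta}\,\rceil\}},\qquad p=\varepsilon(1-2\varepsilon),\qquad \sigma=1-27\varepsilon,\qquad\lambda=\frac{1+2\varepsilon}{\sigma-\varepsilon}.$$

Round each finite budget down to $b_v=\lceil(1+\varepsilon)^{\lfloor\log_{1+\varepsilon}\ell_v\rfloor}\rceil$, so that $b_v\le\ell_v\le(1+\varepsilon)b_v$. Put $b_v=\infty$ if $\ell_v=\infty$. Call $v$ *binding* if $b_v<b_u$ for every proper ancestor $u$; in particular, the root is binding. Let $\mathcal B$ be the set of binding nodes. For $v\in\mathcal B$ define

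$$\pi_v=\frac{\varepsilon^2}{4\Delta}+\frac{\varepsilon}{2b_v(b_v+1)},\qquad B_v=1+\left\lceil\frac{\ln(1+1/(\varepsilon\pi_v))}{\ln(1+1/(\varepsilon b_v))}\right\rceil .$$

**One run.** A run with guess $g>0$ keeps a hierarchy $\mathbf A$, initially empty, and prices $\tau_v$. Initially $\tau_r=g$ and all other prices are zero. When $e$ arrives, the run computes $w_v(e)=f_v(e\mid A_v)$ for all $v$, and

$$\nabla(e)=\max_{Q\text{ rooted subtree}}\ \sum_{v\in Q}[w_v(e)-\lambda c_v(e)-\tau_v]\ \ge 0. \tag{3}$$

Let $Q_e$ be a maximizer, taken to be empty if $\nabla(e)=0$. For $v\in Q_e$, let

$$W_v(e)=\sum_{u\in Q_e,\ v\preceq u}w_u(e)$$

be the value delivered at or below $v$. The run adds $e$ to $A_v$ for all $v\in Q_e$ and updates

$$\tau_v\leftarrow\tau_v+\frac{\tau_v+\pi_vW_v(e)}{\varepsilon b_v}\qquad(v\in Q_e\cap\mathcal B). \tag{4}$$

**Extraction.** After the pass we solve a linear program with a variable $x_{v,e}\in[0,1]$ for each $v$ and each $e\in A_v$:

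$$\max\ \sum_v\sum_{e\in A_v}[\sigma w_v(e)-c_v(e)]\,x_{v,e}\quad\text{s.t.}\quad x_{v,e}\le x_{\mathrm{pa}(v),e}\ \ (v\neq r),\qquad\sum_{e\in A_v}x_{v,e}\le B_v\ \ (v\in\mathcal B). \tag{5}$$

**Guesses.** Put $K=\ell/\varepsilon$ and

$$\delta_t=\max_{t'\le t}\ \max_{Q\text{ rooted subtree}}\ \sum_{v\in Q}[f_v(\{e_{t'}\})-\lambda c_v(e_{t'})].$$

---

**Algorithm 1** Subtree-pricing-streaming

1. **For** $t=1,\dots,n$:
   - Update $\delta_t$, and let $\mathcal G_t=\{K^i:\ i\in\mathbb Z,\ \delta_t/K^2<K^i\le\delta_t\}$.
   - Delete the runs whose guesses are not in $\mathcal G_t$, and start a run for each new guess.
   - Process $e_t$ in each run by (3) and (4).
2. If $\delta_n=0$, return the empty hierarchy. Otherwise take the run with guess $g=\min\mathcal G_n$ and compute an optimal solution $x$ of (5).
3. Draw independent uniform $\theta_e\in[0,1]$ for $e\in A_r$, and put $R_v=\{e\in A_v:\theta_e<p\,x_{v,e}\}$.
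4. Put $S_v=R_v$ if $|R_u|\le b_u$ for every binding $u\preceq v$, and $S_v=\emptyset$ otherwise. **Return** $\mathbf S$.

---

## 4 Theoretical analysis

We first record the properties of binding nodes that we need.

**Lemma 1.** A hierarchy with $|S_v|\le b_v$ for all $v\in\mathcal B$ is feasible. For every node $u$, the binding nodes $v\preceq u$ have distinct values $b_v$, and $\sum_{v\in\mathcal B,\,v\preceq u}\pi_v\le\varepsilon$.

*Proof.* Among the nodes $v\preceq u$ that minimize $b_v$, the one nearest the root is binding. For this node, $|S_u|\le|S_v|\le b_v\le b_u\le\ell_u$.

The rounded budgets of binding nodes strictly decrease along a path. Hence a path contains at most $\min\{d,1+\log_{1+\varepsilon}\ell\}\le2\Delta/\varepsilon$ binding nodes, and the first terms of their $\pi_v$ sum to at most $\varepsilon/2$. So do the second terms, because $\sum_{b\ge1}1/(b(b+1))=1$. ∎

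Let $\Gamma\ge0$ be the maximum of $f(\mathbf O)-\lambda c(\mathbf O)$ over feasible hierarchies.

**Lemma 2.** If $\delta_n=0$, then $\Gamma=0$. Otherwise the guess in step 2 satisfies $\ell g\le\varepsilon\Gamma$, and its run ends in the same state as if it had processed the entire stream.

*Proof.* Submodularity gives $f_v(O_v)\le\sum_{e\in O_v}f_v(\{e\})$, so $\Gamma\le\ell\delta_n$. A single element placed on a rooted subtree is feasible, so $\delta_n\le\Gamma$.

If $\delta_n>0$, then $\mathcal G_n$ has exactly two members, and the smaller satisfies $g\le\delta_n/K\le\varepsilon\Gamma/\ell$. Its run starts at the first time $t$ with $\delta_t\ge g$ and is never deleted. At earlier times the root price $g$ would have made every nonempty subtree in (3) negative, so the state would not have changed. ∎

From now on assume $\delta_n>0$ and consider this run on the entire stream. Let $\tau_v^e$ be the price just before $e$ arrives, and let $\tau_v^{\rm end}$ and $\mathbf A$ be the final prices and hierarchy. Define

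$$X=\sum_e\sum_{v\in Q_e}w_v(e)=f(\mathbf A),\qquad Y=c(\mathbf A),\qquad\Theta=\sum_e\sum_{v\in Q_e}\tau_v^e .$$

Summing (3) over the stream gives

$$\sum_e\nabla(e)=X-\lambda Y-\Theta\ \ge\ 0. \tag{6}$$

The next lemma bounds the value of the stored hierarchy from below.

**Lemma 3.** $(1+2\varepsilon)X-\lambda Y\ge p\,\Gamma$.

*Proof.* Let $\mathbf O$ attain $\Gamma$. By monotonicity and submodularity,

$$f_v(O_v)\le f_v(A_v)+\sum_{e\in O_v}w_v(e).$$

For each $e$, the set $\{v:e\in O_v\}$ is a candidate in (3). Prices never decrease, and they are zero outside $\mathcal B$. Therefore

$$\Gamma\le X+\sum_e\nabla(e)+\sum_{v\in\mathcal B}\ell_v\tau_v^{\rm end}. \tag{7}$$

Exchanging the order of summation and using Lemma 1, we get

$$\sum_{v\in Q_e\cap\mathcal B}\pi_vW_v(e)=\sum_{u\in Q_e}w_u(e)\sum_{v\in\mathcal B,\,v\preceq u}\pi_v\le\varepsilon\sum_{u\in Q_e}w_u(e).$$

This is the step that removes the width of the tree. Together with (4), it gives

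$$\sum_{v\in\mathcal B}b_v\tau_v^{\rm end}\le\ell g+\Theta/\varepsilon+X.$$

Substitute this in (7), using $\ell_v\le(1+\varepsilon)b_v$. By (6), $\sum_e\nabla(e)+\Theta/\varepsilon\le(X-\lambda Y)/\varepsilon$, so

$$\Gamma\le(1+\varepsilon)\Big[\ell g+2X+\frac{X-\lambda Y}{\varepsilon}\Big].$$

Lemma 2 now yields $(1+2\varepsilon)X-\lambda Y\ge\varepsilon\big(\frac1{1+\varepsilon}-\varepsilon\big)\Gamma\ge p\,\Gamma$. ∎

Next we bound the value that a node can accept while its price stays below a given level. The bound holds for all levels at once, so the algorithm need not guess a scale for each node.

**Lemma 4.** For every $v\in\mathcal B$ and $y\ge0$,

$$\sum_{e\in A_v:\ \tau_v^e\le y/\varepsilon}\min\{y,W_v(e)\}\le B_v\,y.$$

*Proof.* We may assume that $y>0$ and that the sum is nonempty. Put $\eta=1/(\varepsilon b_v)$ and $\alpha_e=\min\{1,W_v(e)/y\}$. We have $\tau_v+\pi_vW_v(e)\ge\alpha_e(\tau_v+\pi_vy)$. Hence the update (4) multiplies $\tau_v+\pi_vy$ by at least $1+\eta\alpha_e\ge(1+\eta)^{\alpha_e}$.

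The quantity $\tau_v+\pi_vy$ starts at $\pi_vy$ or above. Just before the last element of the sum arrives, it is at most $y/\varepsilon+\pi_vy$. So the $\alpha_e$ of the earlier elements sum to at most $\ln(1+1/(\varepsilon\pi_v))/\ln(1+\eta)$. The last element adds at most $1$. ∎

It follows that almost all of the stored value fits, fractionally, within the capacities $B_v$.

**Lemma 5.** The optimum of (5) is at least $(\sigma-\varepsilon)X-Y$.

*Proof.* Dualize the capacity constraints. By linear programming duality there are $y_v\ge0$, with $y_v=0$ outside $\mathcal B$, such that the optimum equals

$$\sum_{v\in\mathcal B}B_vy_v+\sum_{e\in A_r}\ \max_{x}\ \sum_{v\in Q_e}[\sigma w_v(e)-c_v(e)-y_v]\,x_{v,e}.$$

Each inner maximum is subject only to $0\le x_{v,e}\le1$ and the parent constraints.

Fix $e$. Delete from $Q_e$ every topmost node $v$ with $y_v>W_v(e)$, together with its descendants, and let $x$ be the indicator of the remaining nodes. A deletion at $v$ lowers $\sum_u[\sigma w_u(e)-c_u(e)]$ by at most $W_v(e)=\min\{y_v,W_v(e)\}$. Each remaining node pays $y_v=\min\{y_v,W_v(e)\}$. The optimum is therefore at least

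$$\sum_{v\in\mathcal B}B_vy_v+\sigma X-Y-\sum_e\sum_{v\in Q_e\cap\mathcal B}\min\{y_v,W_v(e)\}.$$

In the last sum, the pairs with $\tau_v^e\le y_v/\varepsilon$ contribute at most $\sum_{v\in\mathcal B}B_vy_v$, by Lemma 4. The other pairs have $y_v<\varepsilon\tau_v^e$, so by (6) they contribute at most $\varepsilon\Theta\le\varepsilon X$. ∎

Rounding loses little even on long paths, because the binding budgets on a path are distinct integers.

**Lemma 6.** The output is feasible. For every node $v$ and every $e\in A_v$,

$$\sigma p\,x_{v,e}\le\Pr[e\in S_v]\le p\,x_{v,e}.$$

*Proof.* The sets $R_v$ form a hierarchy, and step 4 preserves this property. Feasibility follows from Lemma 1. The upper bound holds because $S_v\subseteq R_v$.

The sets $R_u\setminus\{e\}$ are independent of $\theta_e$. For the lower bound it thus suffices to prove

$$\sum_{u\in\mathcal B,\ u\preceq v}\Pr\big[\,|R_u\setminus\{e\}|\ge b_u\big]\le27\varepsilon. \tag{8}$$

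Fix $u$ and write $b=b_u$. The variable $|R_u\setminus\{e\}|$ is a sum of independent indicators with mean at most $pB_u$. If $pB_u\le\alpha b$ with $\alpha\le1$, the Chernoff bound shows that the term of $u$ in (8) is at most $(\alpha\exp(1-\alpha))^b$.

Put $\Lambda=\ln(1+1/(\varepsilon\pi_u))$. The two terms of $\pi_u$, together with $\ln\Delta\le\varepsilon^{-2}$, give

$$\Lambda\le\varepsilon^{-2}+\ln(5/\varepsilon^3)\qquad\text{and}\qquad\Lambda\le\ln(5b^2/\varepsilon^2).$$

Also $B_u\le2+(1+\varepsilon b)\Lambda$, since $\ln(1+\eta)\ge\eta/(1+\eta)$ for $\eta>0$. We distinguish three cases, recalling that $\varepsilon\le10^{-3}$.

*Case 1: $b\le\varepsilon^{-1/2}$.* Here $\Lambda\le4\ln(1/\varepsilon)$ and $\ln(1+1/(\varepsilon b))\ge\frac12\ln(1/\varepsilon)$. Hence $B_u\le9\le9b$.

*Case 2: $\varepsilon^{-1/2}<b\le\varepsilon^{-3}$.* Here $\Lambda\le9\ln(1/\varepsilon)$. Hence $B_u/b\le2\sqrt\varepsilon+18\sqrt\varepsilon\ln(1/\varepsilon)\le9$.

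*Case 3: $b>\varepsilon^{-3}$.* Here

$$\varepsilon B_u/b\le2\varepsilon^4+(1+\varepsilon^2)\big(1+\varepsilon^2\ln(5/\varepsilon^3)\big)\le1+\varepsilon,$$

so $pB_u\le(1-\varepsilon)b$.

In Cases 1 and 2 take $\alpha=9\varepsilon$, which bounds the term by $(25\varepsilon)^b$. In Case 3 take $\alpha=1-\varepsilon$, which bounds it by $\exp(-\varepsilon^2b/2)$. Each value of $b$ occurs at most once in (8), so the sum is at most

$$\frac{25\varepsilon}{1-25\varepsilon}+\frac4{\varepsilon^2}\exp\Big(-\frac1{2\varepsilon}\Big)\le27\varepsilon.\qquad∎$$

We can now prove the guarantee.

**Theorem 1.** Algorithm 1 returns a feasible hierarchy $\mathbf S$ such that, for every feasible $\mathbf O$,

$$\mathbb E[f(\mathbf S)-c(\mathbf S)]\ \ge\ \varepsilon^2\big[(1-34\varepsilon)f(\mathbf O)-c(\mathbf O)\big].$$

In particular, it achieves $\rho f(\mathbf O)-c(\mathbf O)$ with $1/\rho=\ln\Delta+O(\sqrt{\ln\Delta}+1)$.

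*Proof.* Since $S_v\subseteq A_v$, adding the elements of $S_v$ in order of arrival shows that $f_v(S_v)\ge\sum_{e\in S_v}w_v(e)$. By Lemma 6, the expected objective is at least $p$ times the optimum of (5). Lemmas 5 and 3 and the choice of $\lambda$ then give

$$\mathbb E[f(\mathbf S)-c(\mathbf S)]\ge p\,[(\sigma-\varepsilon)X-Y]=\frac p\lambda\,[(1+2\varepsilon)X-\lambda Y]\ge\frac{p^2}\lambda\,\Gamma.$$

By Lemma 2, the resulting bound also holds when $\delta_n=0$. Finally, $\Gamma\ge f(\mathbf O)-\lambda c(\mathbf O)$, $p^2\le\varepsilon^2$, and

$$\frac{p^2}{\lambda}=\varepsilon^2\,\frac{(1-2\varepsilon)^2(1-28\varepsilon)}{1+2\varepsilon}\ge\varepsilon^2(1-34\varepsilon).\qquad∎$$

**Corollary 1.** During the pass, Algorithm 1 stores $O(\ell\log(2\ell))$ elements and $O(|\mathcal T|\,\ell\log(2\ell))$ numbers. It uses $O(|\mathcal T|)$ queries and arithmetic operations per element. The extraction takes polynomial time.

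*Proof.* At most two runs exist at any time. Suppose the run with guess $g$ accepts its $j$-th element at time $t$. Just before this, its root price is at least $g(1+1/(\varepsilon\ell))^{j-1}$ by (4). By (3), this price is less than $\delta_t<gK^2$. Hence $j\le1+2(1+\varepsilon\ell)\ln K$. This is $O(\ell\log(2\ell))$, because $1/\varepsilon=O(\ell)$.

The maximum in (3) is the root value of the recursion

$$\nabla_v=\max\Big\{0,\ w_v(e)-\lambda c_v(e)-\tau_v+\sum_{u:\,\mathrm{pa}(u)=v}\nabla_u\Big\}.$$

Similar traversals give $Q_e$, all $W_v(e)$, and $\delta_t$. Program (5) has size $O(|\mathcal T|\,\ell\log(2\ell))$. ∎

All parameters are rational, and each price is updated $O(\ell\log(2\ell))$ times. So on rational inputs the memory in bits is polynomial in $|\mathcal T|$, $\ell$, $\log n$ and the length of the oracle answers.

## 5 A matching lower bound

The hard stream has $J$ blocks, each containing many bundles of elements. One bundle per block is special, but it cannot be recognized until its block has passed. The special bundles load disjoint sets of levels heavily, so they fit together. The other bundles all compete for the levels that the special ones leave free.

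Let $d$ be sufficiently large, and put $h=d-1$ and $\gamma=1/\ln h$. Let $J$ be the largest integer such that $q:=h(1-\gamma)^J\ge\ln^4h$. From $\gamma\le-\ln(1-\gamma)\le\gamma/(1-\gamma)$ we get

$$\ln h-4\ln\ln h-2\le\gamma J\le\ln h. \tag{9}$$

For an arbitrary integer $N\ge J$, set

$$a=\lceil J/\gamma\rceil,\qquad Z=a^{2h},\qquad \ell=JZ,\qquad M=\lceil8J^3\ln N\rceil.$$

We first choose the levels that each bundle may load.

**Lemma 7.** There are sets $U^i_{j,x}\subseteq[h]$, for $i\in[M]$, $j\in[J]$ and $x\in[N]$, with the following property. Take any $\mathbf t\in[N]^J$ and put $C^i=[h]\setminus\bigcup_jU^i_{j,t_j}$. Then for every $(j,x)$ with $x\ne t_j$, all but at most $M/J$ indices $i$ satisfy

$$|C^i|\le(1+\gamma)q\qquad\text{and}\qquad|U^i_{j,x}\cap C^i|\ge(1-\gamma)\gamma q. \tag{10}$$

*Proof.* Put each member of $[h]$ in each set independently with probability $\gamma$. Fix $\mathbf t$, $j$ and $x\ne t_j$. The two sizes in (10) are binomial, with means $q$ and $\gamma q$. Since $\gamma^3q\ge\ln h$, Chernoff bounds show that (10) fails with probability at most

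$$\exp(-\gamma^2q/3)+\exp(-\gamma^3q/2)\le2h^{-1/3}\le1/(2J).$$

These failures are independent over $i$. By Hoeffding's inequality, more than $M/J$ of them occur with probability at most $\exp(-M/(2J^2))\le N^{-4J}$. There are at most $JN^{J+1}<N^{4J}$ choices of $(\mathbf t,j,x)$, so a union bound completes the proof. ∎

**The tree.** Apart from the root, the nodes are the pairs $(i,u)$ with $i\in[M]$ and $u\in(\mathbb Z/a^2\mathbb Z)^s$ for some $s\in[h]$. We call $i$ the *region* and $s$ the *level* of the node. Nodes of level $1$ are children of the root. The parent of any other node is obtained by deleting the last coordinate of $u$. The root has budget $\ell$, and every node of level $s$ has budget

$$\ell_s=a^{2h-s}+Ja^{2h-s-1}\le(1+\gamma)a^{2h-s}.$$

There are $d$ stages and at most $1+2MZ$ nodes.

**The elements.** Fix sets as in Lemma 7 and a vector $\mathbf t\in[N]^J$. The *bundle* $(j,x)$ consists of the $Z$ elements $(j,x,z)$ with $z\in(\mathbb Z/a^2\mathbb Z)^h$. The bundle and its elements are *special* if $x=t_j$. Its *heavy levels* in region $i$ are

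$$P^i_{j,x}=U^i_{j,x}\setminus\bigcup_{j'<j}U^i_{j',t_{j'}}.$$

For a given bundle and region, put $\nu_0=1$, and for $s\in[h]$ put

$$\nu_s=\begin{cases}a^s,&s\in P^i_{j,x},\\ a^{s-1},&\text{otherwise.}\end{cases}$$

Then $\nu_s/\nu_{s-1}\in\{1,a,a^2\}$. The *footprint* of $(j,x,z)$ in region $i$ consists of the nodes $(i,u)$ such that every coordinate of $u$ satisfies

$$u_s-z_s\in\{0,1,\dots,\nu_s/\nu_{s-1}-1\}\pmod{a^2}.$$

The footprint has $\nu_s$ nodes of level $s$, and each of them lies above $\nu_h/\nu_s$ of its leaves.

The element has weight $1/\nu_h$ at each leaf of its footprint and weight zero at all other nodes. Each $f_v$ is the modular function given by these weights, and $c=0$. An element is thus worth at most $1$ in each region. Note that the weights of bundle $(j,x)$ depend on $\mathbf t$ only through $t_1,\dots,t_{j-1}$.

**Lemma 8.** Every set $S$ has $G(S)\le MZJ$, with equality if $S$ contains all special elements. If $S$ contains no special element, then $G(S)\le MZ(1/\gamma+5)$.

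*Proof.* The root holds at most $JZ$ elements, and each is worth at most $M$. This gives the first bound.

Now place every special element at the root and on all its footprints. A node of level $s$ lies in the footprints of exactly $\nu_sa^{2(h-s)}$ elements of a bundle. This number is $a^{2h-s}$ if $s$ is heavy for the bundle, and $a^{2h-s-1}$ otherwise. The sets $P^i_{j,t_j}$, $j\in[J]$, are disjoint, so the node holds at most $\ell_s$ elements. The hierarchy is therefore feasible, and its value is $MZJ$.

Finally, take a feasible hierarchy without special elements. Let $\phi^i_e\in[0,1]$ be the value that $e$ contributes in region $i$, and write $P^i_e$ and $U^i_e$ for the sets of its bundle. Since the sets of the hierarchy are nested, $e$ is held by at least $\phi^i_e\nu_s$ nodes of level $s$ in region $i$. The total budget of that level in the region is $a^{2s}\ell_s\le(1+\gamma)a^sZ$. Hence

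$$\sum_{e:\ s\in P^i_e}\phi^i_e\le(1+\gamma)Z.$$

Sum over $s\in C^i$ and use $P^i_e\cap C^i=U^i_e\cap C^i$ to get

$$\sum_e\phi^i_e\,|U^i_e\cap C^i|\le(1+\gamma)Z\,|C^i|.$$

So in each region, the elements that satisfy (10) contribute at most

$$\frac{(1+\gamma)^2}{(1-\gamma)\gamma}\,Z\le(1/\gamma+4)Z,$$

where we used $\gamma\le1/5$. Each of the at most $JZ$ elements at the root violates (10) in at most $M/J$ regions. These violations contribute at most $MZ$ in total. ∎

**The stream.** Let $\xi^1,\dots,\xi^J\in\{0,1\}^N$. The blocks $j=1,\dots,J$ arrive in order. For $x=1,\dots,N$, block $j$ presents the bundle $(j,x)$ if $\xi^j_x=1$. Otherwise it presents $Z$ dummy elements, which have other names and weight zero. The stream has length $n=\ell N$.

During block $j$ we let the algorithm read $t_1,\dots,t_{j-1}$ for free. It can then answer by itself any value query on elements of the first $j$ blocks.

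For $0\le j\le J$, define a distribution $\mathcal H_j$ on instances. The vector $\mathbf t$ is uniform. The bit $\xi^{j'}_{t_{j'}}$ equals $1$ for $j'\le j$ and $0$ for $j'>j$. All other bits are independent and uniform. The next lemma is the usual chained index argument [5, 22], which we include for completeness.

**Lemma 9.** Under $\mathcal H_J$, a one-pass algorithm with at most $N/(2J^4)$ bits of memory outputs a set containing a special element with probability at most $1/J$.

*Proof.* We compare $\mathcal H_{j-1}$ and $\mathcal H_j$. Fix the algorithm's random bits and all $t_{j'},\xi^{j'}$ with $j'<j$. These have the same law under both distributions. The memory state $\Sigma$ after block $j$ is now a function of $\xi^j$ alone.

For uniform $\xi^j$, let $D_x$ be the total variation distance between the laws of $\Sigma$ given $\xi^j_x=0$ and given $\xi^j_x=1$. Pinsker's inequality gives $I(\xi^j_x;\Sigma)\ge D_x^2/2$, in nats. Since the bits are independent,

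$$\sum_xI(\xi^j_x;\Sigma)\le H(\Sigma)\le N/(2J^4).$$

By the Cauchy–Schwarz inequality, $\frac1N\sum_xD_x\le1/J^2$.

This average is the distance between the laws of $(t_j,\Sigma)$ under $\mathcal H_{j-1}$ and $\mathcal H_j$. In both cases the output is obtained from $(t_j,\Sigma)$ by the same random process. Summing over $j$, the laws of the output under $\mathcal H_0$ and $\mathcal H_J$ are at distance at most $1/J$. Under $\mathcal H_0$ no special element arrives, so none is output. ∎

**Theorem 2.** For every sufficiently large $d$ there is a root budget $\ell=\exp(O(d\ln\ln d))$ with the following property. For arbitrarily large $n$, there is a $d$-stage tree with $O(\ell\ln^4d\cdot\ln n)$ nodes on which every randomized one-pass algorithm with at most $n/(2\ell\ln^8d)$ bits of memory has an instance of length $n$ with

$$\mathbb E[G(S)]\le\frac{\mathrm{OPT}}{\ln d-4\ln\ln d-9}.$$

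Here $S$ is the set output by the algorithm, and it may have any size. The instance has modular utilities at the leaves, no costs, and budgets that depend only on the level.

*Proof.* Use the construction above. By (9), $J\le\ln^2d$. This gives the bounds on $\ell$ and on the size of the tree. It also shows that the memory is at most $N/(2J^4)$.

Every instance in the support of $\mathcal H_J$ has $\mathrm{OPT}=MZJ$. By Lemmas 8 and 9, under this distribution

$$\mathbb E[G(S)]\le MZ(1/\gamma+5)+\frac1J\,MZJ=MZ(1/\gamma+6).$$

By averaging, some fixed instance satisfies the same bound. Finally, (9) gives $\gamma^2J\le1$, and hence

$$\frac{J}{1/\gamma+6}\ge\gamma J(1-6\gamma)\ge\gamma J-6\ge\ln d-4\ln\ln d-9.\qquad∎$$

Together, the two theorems determine the cost of the stages.

**Corollary 2.** Consider one-pass algorithms whose memory is polynomial in $|\mathcal T|$, $\ell$, $\log n$ and the length of the oracle answers.

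1. With $d$ stages, the best coefficient in a guarantee $\rho f(\mathbf O)-c(\mathbf O)$ is $\rho=(1+o(1))/\ln d$.
2. With root budget $\ell$ and unrestricted depth, it is $\rho=(1+o(1))/\ln\ln\ell$.
3. Fix $\kappa\in[0,1)$. On instances having an optimum with $c(\mathbf O)\le\kappa f(\mathbf O)$, the same expressions give the best multiplicative ratio for (2).

*Proof.* Part 1 follows from Theorems 1 and 2 and Corollary 1, letting $n\to\infty$ for each $d$.

In part 2, Theorem 1 gives the algorithm. For hardness, take the largest $d$ whose root budget in Theorem 2 is at most $\ell$, and attach a new root of budget $\ell$ above that tree. This leaves $G$ unchanged. Maximality of $d$ gives $\ln\ell=O(d\ln\ln d)$, so $\ln d\ge(1-o(1))\ln\ln\ell$.

In part 3, we have

$$(1-34\varepsilon)f(\mathbf O)-c(\mathbf O)\ge\Big(1-\frac{34\varepsilon}{1-\kappa}\Big)\big(f(\mathbf O)-c(\mathbf O)\big),$$

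so Theorem 1 gives the ratio. The hard instances have $c=0$ and therefore belong to the class. ∎

## 6 Conclusion

We extended regularized two-stage submodular maximization to hierarchies of summaries and determined its one-pass approximability asymptotically. A hierarchy with $d$ budgeted stages loses a factor $(1+o(1))\ln d$, and no depth makes the loss exceed $(1+o(1))\ln\ln\ell$. Submodularity, regularizers and the number of users do not affect the leading term, which is already forced by modular utilities without costs. The second-order term and the exact ratios for small $d\ge3$ remain to be determined.
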